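\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\yn}{\hat y^{(n)}}

\begin{document}

\title{Convergence of Approximate Collision Probabilities\\Without Stochastic Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner that evaluates collision risk on a time grid should recover the continuous-time risk as the grid is refined.
Frey, Steiner, and How established this for a piecewise-linear approximation of the constraint values of an It\^o system, using moment estimates on each segment and a union bound over the grid.
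This paper gives a proof of a few lines that works with one sample path at a time.
If the state has continuous paths and the constraint and slope functions are continuous, the approximation converges uniformly, almost surely, as the mesh tends to zero.
If also the largest constraint value over the horizon has no atom at zero, the failure probabilities converge.
The original hypotheses imply these conditions, so the original theorem follows in full.
Its moment bounds, Lipschitz constant, restriction on the noise, and limit on the number of segments are not needed.
\end{abstract}

\section{Introduction}

A robot can collide at any instant, but its planner examines only finitely many.
It is therefore important to know whether a risk computed on a grid approaches the true one.
Frey, Steiner, and How \cite{frey} study this question for systems
\begin{equation}\label{eq:dyn}
  dx(t) = f\big(x(t),u(t)\big)\,dt + G\big(x(t),u(t)\big)\,dw(t)
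\end{equation}
on a finite horizon $[0,T]$, with state $x(t)\in\R^{n_x}$, control $u(t)$, and Brownian motion $w(t)$.
Given constraints $g=(g_1,\dots,g_m)$, put $y(t)=g(x(t))$.
The system \emph{fails} if some $y_j(t)$ is positive.
The approximation in \cite{frey} extrapolates $y$ linearly from each grid point with a slope $h(x)$, and it is analyzed under the following conditions.
\begin{enumerate}
  \item[(C1)] Each $g_j$ is twice differentiable, $\nabla g_j^\top G=0$, and $h_j=\nabla g_j^\top f$ does not depend on $u$.
  \item[(C2)] The function $h$ is Lipschitz with constant $L$.
  \item[(C3)] Along the trajectory, $\E\norm{f}\le c$ and $\E\norm{G}^2\le c^2$ at all times.\footnote{Norms are Euclidean for vectors and Frobenius for matrices. The first bound is printed in \cite{frey} without the norm and used with it.}
  \item[(C4)] A grid of mesh $\delta$ has at most $2T/\delta$ segments.
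\end{enumerate}
The main theorem \cite[Prop.~2 and Cor.~1]{frey} has two parts.
First, under (C1)--(C4) the approximation converges to $y$ ``pathwise-uniformly'' (Definition~\ref{def:puc} below) as $\delta\to0$.
Second, its failure probability converges to that of $y$ if in addition\footnote{Corollary 1 of \cite{frey} prints $y_j(T)$ inside the supremum over $t$. We read $y_j(t)$, in agreement with Proposition 1 there. The example in Section~\ref{ss:graze} rules out the literal reading.}
\begin{equation}\label{eq:noatom}
  P\Big(\sup_{t\in[0,T]} y_j(t)=0\Big)=0 \quad\text{for every } j.
\end{equation}

We prove both parts with (C1)--(C4) replaced by one weaker assumption.

\begin{assumption}\label{ass:cont}
The sample paths of $x$ are almost surely continuous on $[0,T]$, and $g,h:\R^{n_x}\to\R^m$ are continuous.
\end{assumption}

This holds in the setting of \cite{frey}: a solution of \eqref{eq:dyn} has continuous paths by definition, $g$ is continuous by (C1), and $h$ is continuous by (C2).

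So little is needed because the approximation is reset to the true value at every grid point.
Errors never accumulate, and so the slope does not have to be accurate.
It only has to be bounded along each path.

Section~\ref{s:related} reviews earlier work, and Section~\ref{s:path} states the main results.
Section~\ref{s:rate} adds a convergence rate under stronger hypotheses, and Section~\ref{s:examples} tests the hypotheses on two examples.
The whole proof of the main theorem consists of the first two proofs in Appendix~\ref{app:proofs}.

\section{Related Work}\label{s:related}

\subsection{Direct Risk Estimates}
Blackmore and Ono \cite{blackmore} bound discrete-time risk by summing over timesteps.
Ariu et al.\ \cite{ariu} and Patil and Tanaka \cite{patil} bound continuous-time risk when the deviation from the plan is Brownian.

The closest work is \cite{frey}, which supplies the approximation, the notion of convergence, and the only earlier proof of the theorem known to us.
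That proof writes the error as an integral by It\^o's lemma and bounds its mean on each segment by $O(\delta^{3/2})$ using the It\^o isometry.
It then applies Markov's inequality on each segment, sums over segments using (C4), and balances two exponents.
A separate decomposition of events, carried out constraint by constraint, passes from paths to probabilities.
We keep the idea behind that last step, namely that two nearby paths can disagree about failure only when the peak constraint value is near zero.

\subsection{Simulation-Based Estimates}
Zhang and Quan \cite{zhang} consider the convergence of discretely monitored collision frequencies for linear Gaussian systems.
Modali and Tanaka \cite{modali} obtain rates for the failure indicator under higher-order schemes for uniformly elliptic diffusions, also by isolating a boundary layer.
In such simulations the state itself is approximated.
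Here it is exact at the grid points.

\subsection{Functionals of Continuous Paths}
All the tools used below are classical.
Bounding an interpolation error by a modulus of continuity is a textbook argument.
Convergence of exit probabilities when the supremum has no atom at the barrier is an instance of the continuous mapping principle \cite{billingsley}; see Song, Yin, and Zhang \cite{song} for weak-convergence methods in approximating path functionals.
Paths that touch a barrier without crossing it are the well-known obstruction \cite[Remark~2.4]{kruse}.
Our contribution is to observe that these tools prove the theorem of \cite{frey} with no estimate on the dynamics.

\section{A Pathwise View of the Approximation}\label{s:path}

Take any sequence of deterministic grids $0=t_0<\dots<t_K=T$ with meshes $\delta_n=\max_k(t_{k+1}-t_k)$, suppressing the dependence of $t_k$ and $K$ on $n$.
The grids need not be nested.
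The approximation of \cite{frey} is
\begin{equation}\label{eq:yhat}
  \yn(s)=y(t_k)+(s-t_k)\,h\big(x(t_k)\big),\quad s\in[t_k,t_{k+1}),
\end{equation}
with $\yn(T)=y(T)$.
Define the failure probability of a process $z$, the uniform error, and the peak constraint value by
\begin{align*}
  F_z(T) &= P\big(z_j(t)>0 \text{ for some } j \text{ and } t\in[0,T]\big),\\
  e_n &= \sup_{t\in[0,T]}\norm{\yn(t)-y(t)},\\
  M &= \max_j\sup_{t\in[0,T]} y_j(t).
\end{align*}
The paths are right-continuous, so $t$ may be restricted to the rational times and $T$.
Hence these events and variables are measurable.

\subsection{Convergence Analysis}

\begin{definition}[Pathwise-Uniform Convergence \cite{frey}]\label{def:puc}
The convergence of $\yn$ to $y$ is \emph{pathwise-uniform} if $P(e_n>\eps_n)\le\eps_n$ for some deterministic sequence $\eps_n\to0$.
\end{definition}

This is convergence of $e_n$ to zero in probability, written in terms of the Ky Fan metric \cite[Sec.~9.2]{dudley}.
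The main results follow, each with the inequality that drives its proof.

\begin{proposition}\label{prop:paths}
Let Assumption~\ref{ass:cont} hold and $\delta_n\to0$.
Then, almost surely,
\begin{equation}\label{eq:key1}
  e_n\le \sup_{|s-t|\le\delta_n}\norm{y(s)-y(t)}+\delta_n\max_{t}\norm{h(x(t))}\to0,
\end{equation}
where $s$ and $t$ range over $[0,T]$.
The convergence is also pathwise-uniform, with $\eps_n=\sqrt{\E\min(1,e_n)}$.
\end{proposition}

\begin{corollary}\label{cor:prob}
Under the hypotheses of Proposition~\ref{prop:paths},
\begin{equation}\label{eq:key2}
  \big|F_{\yn}(T)-F_y(T)\big|\le P\big(|M|\le e_n\big).
\end{equation}
If $P(M=0)=0$, and in particular if \eqref{eq:noatom} holds, then $F_{\yn}(T)\to F_y(T)$.
\end{corollary}

Since the setting of \cite{frey} satisfies Assumption~\ref{ass:cont}, these two statements contain Proposition~2 and Corollary~1 of that paper.

\subsection{Further Consequences}

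\begin{remark}
The proof of \eqref{eq:key2} applies to any two processes, and
\[
  P(|M|\le e_n)\le P(|M|\le\eps_n)+P(e_n>\eps_n).
\]
Under pathwise-uniform convergence the right side tends to $P(M=0)$.
This recovers the general transfer result \cite[Prop.~1]{frey} as well.
\end{remark}

\begin{remark}
The condition $P(M=0)=0$ can be arranged by an arbitrarily small safety margin.
Adding a constant $\eta$ to every $g_j$ replaces $M$ by $M+\eta$, and $M$ has at most countably many atoms.
Under the hypotheses of Proposition~\ref{prop:paths}, the failure probabilities for the shifted constraints therefore converge for all but countably many $\eta$.
\end{remark}

\begin{remark}
Another arXiv version of \cite{frey} uses the full It\^o drift of $y$ as the slope and adds a term $\Sigma(t_k)(w(s)-w(t_k))$ to \eqref{eq:yhat}.
If that slope and $\Sigma$ are bounded along almost every path, the same proofs apply.
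The bound \eqref{eq:key1} gains the term $\sup_t\norm{\Sigma(t)}\cdot\sup_{|s-t|\le\delta_n}\norm{w(s)-w(t)}$, which tends to zero because $w$ is continuous.
\end{remark}

\section{How Fast the Error Decays}\label{s:rate}

The theorem of \cite{frey} states no rate, but its proof yields $\eps_n=O(\delta_n^{1/4})$.
That proof relies on the identity
\begin{equation}\label{eq:ode}
  y(t)=y(0)+\int_0^t h\big(x(r)\big)\,dr,\qquad t\in[0,T].
\end{equation}
The identity holds, by the ordinary chain rule, in the motivating case of constraints on a position $p$ whose velocity $v=\dot p$ is part of the state.
With the same identity, a pathwise estimate gives a better rate and does not need (C4).

\begin{proposition}\label{prop:rate}
Let $x$ solve \eqref{eq:dyn}, and suppose that Assumption~\ref{ass:cont}, (C2), (C3), and \eqref{eq:ode} hold.
Then
\[
  \E\,e_n\le C\delta_n,\qquad C=2cL\big(T+2\sqrt T\big).
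\]
Hence the sequence in Proposition~\ref{prop:paths} satisfies $\eps_n\le\sqrt{C\delta_n}$.
\end{proposition}

This supplement uses stochastic calculus and plays no part in the main theorem.

\section{Two Examples}\label{s:examples}

\subsection{The No-Atom Condition Cannot Be Dropped}\label{ss:graze}
Let $T=2$, $\dot p=v$, $\dot v=-2$, $p(0)=-1$, and $v(0)=2$, with $g=p$ and $h=v$.
Conditions (C1)--(C3) hold and $y(t)=-(1-t)^2$, so $M=0$ and $F_y(T)=0$.
In any grid, choose $k$ with $t_k<1\le t_{k+1}$ and put $a=1-t_k$.
Then
\[
  \yn\big(t_k+\tfrac34a\big)=-a^2+\tfrac34a\cdot2a>0.
\]
Thus $F_{\yn}(T)=1$ for every grid.

\subsection{The Slope Can Be Wrong}
Condition (C1) is interpreted in \cite{frey} as giving \eqref{eq:ode}.
As formally stated, it removes the martingale term from It\^o's formula but can leave the second-order term.

To see this, let $J$ be the rotation of $\R^2$ by a right angle, let $w$ be scalar, and take $T=1$,
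\[
  dx=Jx\,dw,\qquad x(0)=(1,0),\qquad g(x)=A\big(\norm{x}^2-2\big),
\]
with $A>0$.
Here $\nabla g^\top G=2A\,x^\top Jx=0$ and $h=0$.
It\^o's formula gives $d\norm{x}^2=\norm{x}^2dt$, so $\norm{x(t)}^2=\exp(t)$.
Conditions (C1)--(C3) and \eqref{eq:noatom} hold with $L=1$ and $c=2$, whatever the value of $A$.
Yet $y(t)=A(\exp(t)-2)$ is not constant, so \eqref{eq:ode} fails.

Moreover $e_n\ge At_1$, with $A$ arbitrary.
Without \eqref{eq:ode}, then, the error cannot be bounded in terms of $c$, $L$, $T$, and $\delta_n$ alone.
Proposition~\ref{prop:paths} and Corollary~\ref{cor:prob} still apply.
They establish the theorem of \cite{frey} whether or not \eqref{eq:ode} is counted among its hypotheses.

\section{Conclusion}

For continuous paths and continuous $g$ and $h$, the approximation \eqref{eq:yhat} converges because $y$ is uniformly continuous and the slopes are bounded along each path.
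If the peak constraint value has no atom at zero, bounded convergence carries this over to the failure probability.

Like the original theorem, these results concern the exact failure probability of $\yn$.
The estimators implemented in \cite{frey} also discard exits caused by jumps at grid points (Conjecture~1 there) and approximate the conditioning on past safety.
We make no claim about those steps, which require a separate analysis.

\appendix

\subsection{Proofs}\label{app:proofs}

\noindent\textbf{Proposition \ref{prop:paths}}
\begin{IEEEproof}
Fix an outcome for which $x$ is continuous.
On the compact interval $[0,T]$, the function $y=g\circ x$ is uniformly continuous and $h\circ x$ is bounded.
The error vanishes at $T$, and for $s\in[t_k,t_{k+1})$ the triangle inequality gives
\[
  \norm{\yn(s)-y(s)}\le\norm{y(t_k)-y(s)}+\delta_n\norm{h(x(t_k))}.
\]
This proves \eqref{eq:key1}.

By bounded convergence, $\eps_n^2=\E\min(1,e_n)\to0$.
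If $\eps_n=0$, then $e_n=0$ almost surely.
Otherwise $0<\eps_n\le1$, and Markov's inequality gives
$P(e_n>\eps_n)\le\E\min(1,e_n)/\eps_n=\eps_n$.
\end{IEEEproof}
\medskip

\noindent\textbf{Corollary \ref{cor:prob}}
\begin{IEEEproof}
At all times, each coordinate of $\yn$ is within $e_n$ of the same coordinate of $y$.
So both processes fail if $M>e_n$, and neither fails if $M<-e_n$.
This proves \eqref{eq:key2}.

If $M\ne0$ almost surely, then by \eqref{eq:key1} the indicator of $\{|M|\le e_n\}$ tends to zero almost surely.
By bounded convergence, so does its expectation.
Finally, $M=0$ forces $\sup_t y_j(t)=0$ for some $j$, so \eqref{eq:noatom} implies $P(M=0)=0$.
\end{IEEEproof}
\medskip

\noindent\textbf{Proposition \ref{prop:rate}}
\begin{IEEEproof}
Let $R=\max_t\norm{x(t)-x(0)}$.
For $s\in[t_k,t_{k+1})$, identity \eqref{eq:ode} gives
\[
  y(s)-\yn(s)=\int_{t_k}^s\big[h(x(r))-h(x(t_k))\big]\,dr.
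\]
By (C2) the integrand has norm at most $2LR$, so $e_n\le2LR\delta_n$.

By (C3), $N(t)=\int_0^tG\,dw$ is a continuous square-integrable martingale.
Doob's $L^2$ inequality and the It\^o isometry \cite{ks} give, respectively, the first two relations in
\begin{align*}
  \E\max_t\norm{N(t)}^2 &\le4\,\E\norm{N(T)}^2\\
  &=4\int_0^T\E\norm{G}^2\,dt\le4c^2T.
\end{align*}
Since $R\le\int_0^T\norm{f}\,dt+\max_t\norm{N(t)}$, condition (C3) and the Cauchy--Schwarz inequality yield $\E R\le cT+2c\sqrt T$.
Therefore $\eps_n^2\le\E\,e_n\le C\delta_n$.
\end{IEEEproof}

\end{document}
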